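# Unknown Input Observers for Scalar Balance Laws with Shocks and Dynamic Boundary Conditions: A Hautus Test with a Sharp Frequency Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** State estimation is studied for a linear ODE with unknown inputs that feeds several uncoupled scalar balance laws with positive speeds. An output of the ODE and all the outflows are measured. Solutions may be large and contain shocks. The observer must converge exponentially, with linear gain from the measurement noise, the outflow noise being measured in $L^1$. We prove that such an observer exists under the usual matching condition and a modified Hautus test. In this test an outflow counts as a sensor for a mode $\lambda$ only if $|\operatorname{Im}\lambda|<\pi/\Delta$, where $\Delta$ is the spread of the travel times in its channel. These conditions are also necessary when the inputs can shape the inflows independently and the fluxes satisfy a convexity assumption. The reason is that the inputs can turn a channel into a sampler of any period below $\Delta$. For one undetectable oscillator and no source term, a static injection gain works at every frequency below the cutoff.

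## I. Introduction

### A. Background and motivation

Flows on roads, in canals and along production lines are described by hyperbolic balance laws. The inflow is often produced by a lumped process that is only partly instrumented and is driven by unmeasured signals. An *unknown input observer* (UIO) reconstructs the state whatever these signals are. For finite-dimensional linear plants, Hautus [2] showed that a UIO exists exactly when a matching condition holds and there is no invariant zero in the closed right half-plane. A standard design is given in [3].

Boundary observers for ODE–hyperbolic cascades with known inputs have been obtained by Lyapunov methods [4] and by backstepping [5]. Cristofaro and Ferrante [1] introduced unknown inputs and gave sufficient matrix inequalities for semilinear transport. They pointed out a feature specific to the cascade. Once the unknown input is decoupled, the ODE may be undetectable from its own output, and the missing modes must be recovered through the PDE. In their second example these modes form a harmonic oscillator.

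In [1] the transport speeds do not depend on the state. In the applications above they do, and a rapidly varying input produces shocks even at small amplitude. Since the input is unknown, shocks cannot be excluded by assumption. This raises the question addressed here: *which modes can still be recovered through the PDE?*

The available results do not answer it. The quasilinear observers of [4], [6] concern solutions without shocks, and the traffic observer of [7] uses gains designed on a linearization. The kinetic observer of [8] allows shocks but uses measurements inside the domain. Boundary-coupled scalar laws with entropy solutions are considered in [9], for stabilization. On the PDE side, the closest works are those of Colombo and Perrollaz [10], [11]. They describe all the data of a convex conservation law that lead to a given profile, and apply this to traffic outflow measurements. Their results identify what shocks erase, but do not concern dynamically generated inflows or robust observers.

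### B. Contributions

We consider uncoupled scalar balance laws with positive speeds and Lipschitz source terms. Let $\Delta_i$ be the difference between the upper and lower bounds on the travel time in channel $i$.

1. A robust UIO exists if the matching condition holds and the Hautus test is passed when outflow $i$ is used only for modes with $\Delta_i|\operatorname{Im}\lambda|<\pi$. This requires no convexity, no smallness and no bound on the total variation.
2. The conditions are necessary under a convexity assumption and right invertibility from inputs to inflows. If they fail, no causal estimator of any structure is exponentially convergent with linear noise gain. Items 1 and 2 form Theorem 1.
3. For one undetectable oscillator and a channel without source term, the observer structure of [1] works up to the cutoff with a small static gain (Theorem 2).

To our knowledge, this is the first necessary and sufficient condition for the existence of a UIO in the presence of shocks. The cutoff is invisible to linearization, since a channel linearized at a steady state is a pure delay with a nonzero gain.

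The number $\pi/\Delta_i$ is the Nyquist frequency of a sampler with period $\Delta_i$. It is familiar from pathological sampling [12] and irregular sampling [13]. Here all measurements are continuous in time, and the sampling is performed by the PDE itself.

Section II states the problem and the main theorem. Section III analyzes the information carried by an outflow and proves necessity. Section IV constructs the observers, and Section V gives examples. Two auxiliary proofs are in the Appendix.

### C. Notation

The imaginary unit is $j$. The $i$-th row of $M$ is $M_i$, and $M_{\mathcal I}$ is formed by the rows with indices in $\mathcal I$. The pseudoinverse is denoted by $\dagger$. We write $\|h\|_{(a,b)}$ for the norm in $L^1(a,b)$, and $h(t\pm)$ for one-sided limits. The letter $c$ denotes positive constants that may change from line to line and do not depend on the trajectory or the noise. The channel index is dropped when only one channel is involved.

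## II. Problem Statement and Outline of Solution

### A. Problem setup

For $t\ge0$ and $z\in(0,1)$, consider

$$
\begin{aligned}
&\partial_t g_i(z,x_i)+\partial_z x_i+f_i(z,x_i)=0,\qquad i=1,\dots,n,\\
&x(t,0)=M\chi(t),\\
&\dot\chi=A\chi+Bu+Ew,\\
&y_1=C\chi+\nu_1,\qquad y_2=x(t,1)+\nu_2 .
\end{aligned}\tag{1}
$$

Here $x_i$ is the flow rate in channel $i$, $g_i(z,x_i)$ is the density, and $\chi\in\mathbb R^{n_\chi}$. The input $u$ is known and $w\in\mathbb R^{n_w}$ is unknown. Both are locally integrable, and $E$ has full column rank. The noise $\nu_1$ is continuous and $\nu_2$ is locally integrable.

The steady states $X_i(z,p)$ are defined by $\partial_zX_i=-f_i(z,X_i)$, $X_i(0,p)=p$. Each channel has an open interval $J_i$ of operating inflows, possibly $J_i=\mathbb R$. Its *operating region* is $\{(z,X_i(z,p)):z\in[0,1],\ p\in\overline J_i\}$.

**Assumption 1.** The functions $g_i,f_i$ are $C^\infty$ on $[0,1]\times\mathbb R$, and $|\partial_xf_i|\le\ell$. There are continuous functions $\underline\gamma_i,\overline\gamma_i$ such that, in the operating region,

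$$0<\underline\gamma_i(z)\le\partial_xg_i(z,x)\le\overline\gamma_i(z).\tag{2}$$

Define the travel time bounds and their spread by

$$\tau_i^-=\int_0^1\underline\gamma_i\,dz,\qquad \tau_i^+=\int_0^1\overline\gamma_i\,dz,\qquad \Delta_i=\tau_i^+-\tau_i^- .$$

Linear transport, $g_i=x_i/\Lambda_i(z)$, has $\Delta_i=0$. Unlike [1], we do not allow source terms that couple the channels, or outputs that mix the outflows.

Solutions are bounded entropy solutions with data in the operating region. We use the following classical facts [14], [15]. Such solutions exist, are unique, stay in the operating region, and have traces on the lines $t=\mathrm{const}$ and $z=\mathrm{const}$. Any two of them satisfy

$$\partial_t|g(z,x)-g(z,\tilde x)|+\partial_z|x-\tilde x|\le\ell|x-\tilde x|\tag{3}$$

in the sense of distributions.

A bounded inflow $a:\mathbb R\to\overline J$ defines a Cauchy problem with $z$ as the evolution variable. We denote its outflow by $\mathcal Sa$. Integrating (3) between curves of slopes $dt/dz=\overline\gamma$ and $\underline\gamma$ gives

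$$\|\mathcal Sa-\mathcal S\tilde a\|_{(t_1,t_2)}\le e^{\ell}\|a-\tilde a\|_{(t_1-\tau^+,\,t_2-\tau^-)}.\tag{4}$$

We may therefore apply $\mathcal S$ to inflows that are given only on the relevant interval. For a solution starting at $t=0$ with inflow $a$, one has $x(\cdot,1)=\mathcal Sa$ after time $\tau^+$. Similarly, with $e_0=\|x(0,\cdot)-\tilde x(0,\cdot)\|_{(0,1)}$,

$$
\begin{aligned}
\|x(t,\cdot)-\tilde x(t,\cdot)\|_{(0,1)}&\le c\|a-\tilde a\|_{(\max\{0,t-\tau^+\},\,t)}+c\,e_0\mathbf 1_{t<\tau^+},\\
\|x(\cdot,1)-\tilde x(\cdot,1)\|_{(0,t)}&\le c\|a-\tilde a\|_{(0,t)}+c\,e_0 .
\end{aligned}\tag{5}
$$

A trajectory of (1) on $[0,t]$ is *admissible* if its initial profile is bounded and lies in the operating region, and $M_i\chi\in\overline J_i$ on $[0,t]$ for all $i$. An *estimator* is any rule that produces $(\hat x(t),\hat\chi(t))$ from an initial guess $(\hat x_0,\hat\chi_0)$ and the signals $u,y_1,y_2$ on $[0,t]$. The guess $\hat x_0$ is bounded and lies in the operating region. Put

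$$\mathsf e(t)=\|x(t,\cdot)-\hat x(t)\|_{(0,1)}+|\chi(t)-\hat\chi(t)|,$$

and let $\mathsf e_0$ be the corresponding error of the initial guess.

**Definition 1.** An estimator is a *robust UIO* if there are $\kappa,\alpha>0$ such that

$$\mathsf e(t)\le\kappa\Big(e^{-\alpha t}\mathsf e_0+\sup_{0\le r\le t}e^{-\alpha(t-r)}|\nu_1(r)|+\int_0^te^{-\alpha(t-r)}|\nu_2(r)|\,dr\Big)\tag{6}$$

for all $t\geq0$, all admissible trajectories on $[0,t]$, all initial guesses and all noises.

Without noise, (6) is uniform global exponential stability of the error, as sought in [1]. We use $L^1$ because entropy solutions depend Lipschitz continuously on their data in this norm.

### B. Main result

Two further assumptions are needed for necessity only. The travel time along the steady state with inflow $p$ is

$$\vartheta_i(p)=\int_0^1\partial_xg_i(z,X_i(z,p))\,dz .$$

**Assumption 2.** For each $i$ with $\Delta_i>0$ there is an open interval $J_i'\subset J_i$ such that $\partial_x^2g_i(z,X_i(z,p))\ne0$ on $[0,1]\times J_i'$ and $\vartheta_i(J_i')=(\tau_i^-,\tau_i^+)$.

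Suppose the bounds in (2) are the exact infimum and supremum. Then Assumption 2 holds whenever $\partial_x^2g_i$ does not vanish in the operating region. It also holds when $f_i=0$, $g_i=g_i(x)$, and $g_i''$ changes sign at its only zero.

**Assumption 3.** The rational matrix $M(sI-A)^{-1}[\,B\ \ E\,]$ has full row rank.

For one channel, this says only that some input affects the inflow.

For $\lambda\in\mathbb C$, define

$$\mathcal I(\lambda)=\{\,i:\ \Delta_i\,|\operatorname{Im}\lambda|<\pi\,\}.$$

**Theorem 1.** *Let Assumption 1 hold. A robust UIO exists if*

$$\operatorname{rank}CE=n_w\tag{7}$$

*and*

$$\operatorname{rank}\begin{bmatrix}\lambda I-A&-E\\ C&0\\ M_{\mathcal I(\lambda)}&0\end{bmatrix}=n_\chi+n_w\qquad\text{whenever }\operatorname{Re}\lambda\ge0 .\tag{8}$$

*If Assumptions 2 and 3 also hold, then (7) and (8) are necessary.*

Necessity is Proposition 2 and sufficiency is Proposition 3. Under (7), condition (8) has to be checked only at the finitely many invariant zeros of $(A,E,C)$.

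### C. Outline of the proposed observer

Suppose (7) holds. We decouple $w$ as in [1], [3], setting $H=E(CE)^\dagger$ and $R=I-HC$, so that $RE=0$.

Let $\mathcal U$ be the undetectable subspace of $(RA,C)$, that is, the part of the unobservable subspace associated with eigenvalues in the closed right half-plane. The pair induced on $\mathbb R^{n_\chi}/\mathcal U$ is detectable. Choose $K_1$ so that $F=RA-K_1C$ induces a Hurwitz map on this quotient. Then $F=RA$ on $\mathcal U$, and $\mathbb R^{n_\chi}=\mathcal U\oplus\mathcal W$, where $\mathcal W$ is the stable subspace of $F$.

With $K=K_1+FH$, consider

$$\dot\psi=F\psi+RBu+Ky_1,\qquad\hat\chi=\psi+Hy_1,\qquad\psi(0)=R\hat\chi_0 .\tag{9}$$

Since $RA=FR+KC$, the variable $\eta=R\chi-\psi$ satisfies

$$\dot\eta=F\eta-K\nu_1,\qquad\chi-\hat\chi=\eta-H\nu_1 .\tag{10}$$

Let $\Pi$ be the componentwise projection onto the intervals $\overline J_i$. The distributed estimate is the entropy solution of

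$$\partial_tg_i(z,\hat x_i)+\partial_z\hat x_i+f_i(z,\hat x_i)=0,\qquad\hat x(t,0)=\Pi(M\hat\chi(t)),\qquad\hat x(0,\cdot)=\hat x_0 .\tag{11}$$

By (5) and (10), a bound of the form (6) on $|\eta|$ implies (6). The component $\eta_{\mathcal W}$ already satisfies such a bound. It remains to correct $\eta_{\mathcal U}$ by means of $y_2$.

## III. Analysis of the Error Dynamics

Assumption 1 is in force from now on.

### A. Modes below the cutoff

The first lemma represents the cumulative outflow error through samples of a weighted cumulative inflow error. The sampling times depend on the solutions, but each lies in a known window of length $\Delta$.

**Lemma 1.** *Let $a,\tilde a:\mathbb R\to\overline J$ be bounded, measurable, and equal to the same constant outside a bounded interval. There are a measurable weight $\rho:\mathbb R\to[e^{-\ell},e^{\ell}]$ and points*

$$s_\theta(t)\in[t-\tau^+,t-\tau^-],\qquad\theta\in(0,1),\ t\in\mathbb R,$$

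*nondecreasing in $t$ and nonincreasing in $\theta$, such that for every $t$*

$$\int_{-\infty}^t(\mathcal Sa-\mathcal S\tilde a)\,dr=\int_0^1W(s_\theta(t))\,d\theta,\qquad W(s)=\int_{-\infty}^s\rho\,(a-\tilde a)\,dr.\tag{12}$$

*If $f=0$, one can take $\rho=1$.*

Since $W$ is continuous, the left side of (12) equals $W(s)$ for some $s\in[t-\tau^+,t-\tau^-]$. It is essential below that the same weight $\rho$ serves for all $t$.

We also need a classical bound on the density of zeros.

**Lemma 2.** *Let $h(t)=\sum_\lambda P_\lambda(t)e^{\lambda t}$ be a finite sum with polynomial coefficients and $|\operatorname{Im}\lambda|\le\Omega$. Suppose $h$ has zeros $0<r_1<r_2<\cdots$ with $r_m\le(m+1)\Delta'$, where $\Delta'\Omega<\pi$. Then $h\equiv0$.*

Both lemmas are proved in the Appendix. Together they give an observability inequality that is uniform over all inflows.

**Proposition 1.** *Let (7) and (8) hold. There are $T>\max_i\tau_i^+$ and $c_1>0$ such that*

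$$c_1|\xi|\le\sum_{i=1}^n\Big(\|\mathcal S_ia_i-\mathcal S_i\tilde a_i\|_{(\tau_i^+,T)}+\|a_i-\tilde a_i-M_ie^{F\cdot}\xi\|_{(0,T)}\Big)\tag{13}$$

*for all $\xi\in\mathcal U$ and all bounded measurable $a_i,\tilde a_i:[0,T]\to\overline J_i$.*

*Proof.* Suppose not. Then for all large integers $k$ there are unit vectors $\xi^k\in\mathcal U$ and inflows $a^k,\tilde a^k$ on $[0,k]$ for which the right side of (13), with $T=k$, tends to zero. Passing to a subsequence, $\xi^k\to\xi\ne0$. Put $h_i(t)=M_ie^{Ft}\xi$.

Fix a channel and extend its two inflows by a common constant outside $[0,k]$. Let $\rho^k,W^k$ be given by Lemma 1, and let $Q^k(t)$ be the left side of (12). Along a subsequence, $\rho^k$ converges weakly-$*$ to some $\rho\ge e^{-\ell}$. Since $a^k-\tilde a^k\to h$ in $L^1_{\rm loc}[0,\infty)$,

$$W^k(s)\to W(s):=\int_0^s\rho h\,dr$$

locally uniformly on $[0,\infty)$.

For each $r\ge0$, the number $Q^k(r+\tau^+)$ is a value of $W^k$ on $[r,r+\Delta]$. In particular $Q^k(\tau^+)$ is bounded, so we may assume that it converges to some $W_*$. Moreover $Q^k(r+\tau^+)-Q^k(\tau^+)\to0$, because the outflow differences tend to zero. Hence $W$ takes the value $W_*$ in every interval $[r,r+\Delta]$ with $r\ge0$.

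Let $\Delta'>\Delta$. The intervals $[m\Delta',m\Delta'+\Delta]$, $m\ge0$, are disjoint, and each contains a point where $W=W_*$. The integral of $\rho h$ between two consecutive such points is zero. As $\rho>0$, the function $h$ vanishes strictly between them. Thus $h$ has zeros $0<r_1<r_2<\cdots$ with $r_m\le(m+1)\Delta'$.

Now decompose $\xi=\sum\xi_\lambda$ along the generalized eigenspaces of $F$. Choose $\lambda$ with $\xi_\lambda\neq0$ and $|\operatorname{Im}\lambda|$ maximal. For $i\in\mathcal I(\lambda)$, Lemma 2 with $\Delta'$ close to $\Delta_i$ gives $h_i\equiv0$. By linear independence of the functions $t^qe^{\lambda t}$, it follows that $M_i(F-\lambda I)^q\xi_\lambda=0$ for all $q\ge0$.

Let $v$ be the last nonzero vector in the sequence $(F-\lambda I)^q\xi_\lambda$. It lies in the complexification of $\mathcal U$, so $\operatorname{Re}\lambda\ge0$ and

$$RAv=\lambda v,\qquad Cv=0,\qquad M_{\mathcal I(\lambda)}v=0 .$$

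The first identity reads $(\lambda I-A)v=Ew_0$ with $w_0=-(CE)^\dagger CAv$. This contradicts (8). ∎

### B. Modes at or above the cutoff

We now construct inflows that hide a prescribed fast mode.

**Lemma 3.** *Let Assumption 2 hold. Let $\lambda=\sigma+j\omega$ with $\omega\Delta\ge\pi$, and let $h(t)=\operatorname{Re}(\zeta e^{\lambda t})$ with $\zeta\in\mathbb C$. Fix $T,\delta>0$. For every sufficiently small $\varepsilon>0$ there is a smooth $a:\mathbb R\to J$ such that $a+\varepsilon h\in J$ on $[-\tau^+,T]$ and*

$$\|\mathcal S(a+\varepsilon h)-\mathcal Sa\|_{(0,T)}\le\delta\varepsilon .\tag{14}$$

*Proof.* After the change $x\mapsto-x$ if necessary, $\partial_x^2g>0$ along the steady states issued from $J'$. Since $\partial_pX>0$, the map $\vartheta$ is an increasing diffeomorphism of $J'$ onto $(\tau^-,\tau^+)$. All inflows in this proof have locally bounded variation and take values in a compact subinterval of $J'$.

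For such an inflow $a$, the solution has one-sided limits in $t$. Define

$$X(1,p(t))=(\mathcal Sa)(t+),\qquad D(t)=\vartheta(p(t)),\qquad s(t)=t-D(t).$$

Dafermos' theory of extremal backward characteristics [16] gives the following facts.

- **(G1)** On the curve $z\mapsto s(t)+\int_0^z\partial_xg(z',X(z',p(t)))\,dz'$, $0<z<1$, both one-sided limits of the solution equal $X(z,p(t))$.
- **(G2)** The function $s$ is nondecreasing.
- **(G3)** $a(s(t)-)\le p(t)\le a(s(t)+)$.

By (G2), $D(t')\le D(t)+t'-t$ for $t'\ge t$. This implies a semicontinuity property. If $a_k\to a$ in $L^1$ uniformly on unit intervals, with values in a common compact subinterval of $J'$, then

$$\limsup_k\,\sup D_k\le\sup D,\qquad\liminf_k\,\inf D_k\ge\inf D.\tag{15}$$

Indeed, if $D_k(t)\ge\sup D+2r$ with $r>0$, then $D_k\ge\sup D+r$ on $[t-r,t]$. By (4), this is impossible for large $k$. For the infimum, use $[t,t+r]$.

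In Steps 1–3 we assume $\omega\Delta>\pi$ and put $P=\pi/\omega<\Delta$.

*Step 1: a square wave whose plateaus are absorbed.* Choose $p^-<p^+$ in $J'$ with $\vartheta(p^+)-\vartheta(p^-)>P$. For $b\in[0,P]$, let $a_b$ be the $P$-periodic inflow equal to $p^+$ on $[0,b)$ and to $p^-$ on $[b,P)$.

Its delay $D_b$ is $P$-periodic with values in $[\vartheta(p^-),\vartheta(p^+)]$. By (G2), $\sup D_b-\inf D_b\le P$. Therefore the sets

$$\{b:\sup D_b=\vartheta(p^+)\},\qquad\{b:\inf D_b=\vartheta(p^-)\}$$

are disjoint. They are closed by (15), and they contain $P$ and $0$, respectively. Since $[0,P]$ is connected, some $b\in(0,P)$ belongs to neither. Fix this $b$.

Consider inflows $a_b+e$ with $\sup|e|\le\delta_0$, and label the associated functions by $e$. If $\delta_0$ is small, (15) gives

$$p^-+\delta_0<p_e(t)<p^+-\delta_0\qquad\text{for all }t.$$

The left inequality in (G3) then excludes $s_e(t)\in(0,b]$ modulo $P$, and the right one excludes $s_e(t)\in(b,P)$. Hence

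$$s_e(t)\in P\mathbb Z\qquad\text{for all }t.\tag{16}$$

*Step 2: only one number per period reaches the outlet.* For $e=0$ we have $s_0(t+P)=s_0(t)+P$. By (G2) and (16), there is $t_*$ such that $s_0(t)=kP$ when $|t-t_*-kP|<P/2$.

Where $s_e\ne s_0$, we have $|D_e-D_0|\ge P$. By (4), after decreasing $\delta_0$, this happens on a set of measure less than $P/4$ in every interval of length $P$. Monotonicity of $s_e$ then forces $s_e(t_*+kP)=kP$ for all $k$.

By (G1), all the solutions under consideration share the characteristic $\Gamma_k$ from $(kP,0)$ to $(t_*+kP,1)$, and have the same traces on it. Integrate (3) between $\Gamma_k$ and $\Gamma_{k+1}$. The lateral terms vanish, so the outflow on

$$I_k=(t_*+kP,\ t_*+(k+1)P)$$

depends only on the restriction of $e$ to $(kP,(k+1)P)$. The dependence is Lipschitz in $L^1$.

On $I_k$ the outflow equals $X(1,\vartheta^{-1}(t-s_e(t)))$, and $s_e$ jumps once, from $kP$ to $(k+1)P$. Any two such outflows are therefore pointwise ordered on $I_k$. With $\Phi(e)=\int_{I_0}\mathcal S(a_b+e)\,dt$, we obtain

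$$\|\mathcal S(a_b+e)-\mathcal S(a_b+\tilde e)\|_{I_k}=\big|\Phi(e(\cdot+kP))-\Phi(\tilde e(\cdot+kP))\big|.\tag{17}$$

*Step 3: choice of the phase.* Write $h_\zeta(t)=\operatorname{Re}(\zeta e^{\lambda t})$, and let $e_\zeta$ be the $P$-periodic function equal to $h_\zeta$ on $[0,P)$. The real function $\phi(\zeta)=\Phi(e_\zeta)$ is Lipschitz near the origin of $\mathbb C\simeq\mathbb R^2$. By Rademacher's theorem, it is differentiable at some $\zeta_0$ with $\sup|e_{\zeta_0}|<\delta_0$. Its differential at $\zeta_0$ annihilates some $\zeta_1\ne0$.

Take $a=a_b+e_{\zeta_0}$. Since $h_{\zeta_1}(t+kP)=(-e^{\sigma P})^kh_{\zeta_1}(t)$, identity (17) gives, for each fixed $k$,

$$\|\mathcal S(a+\varepsilon h_{\zeta_1})-\mathcal Sa\|_{I_k}=\big|\phi\big(\zeta_0+\varepsilon(-e^{\sigma P})^k\zeta_1\big)-\phi(\zeta_0)\big|=o(\varepsilon).$$

Here $h_{\zeta_1}$ is truncated outside a large bounded interval, which is allowed by (4). Every $h_\zeta$ is a real multiple of a time translate of $h_{\zeta_1}$. Translating $a$ accordingly, we get

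$$\|\mathcal S(a+\varepsilon h)-\mathcal Sa\|_{(0,T)}=o(\varepsilon).$$

*Step 4: the equality case and smoothing.* If $\omega\Delta=\pi$, apply Steps 1–3 to the function $\tilde h$ obtained by increasing $\omega$ slightly, so that $e^\ell\|h-\tilde h\|_{(-\tau^+,T)}\le\delta/3$. In either case, (4) yields an inflow $a$ for which the left side of (14) is at most $2\delta\varepsilon/3$ for all small $\varepsilon$.

Given such an $\varepsilon$, mollify $a$ with error at most $e^{-\ell}\delta\varepsilon/6$ in $L^1(-\tau^+,T)$. Its values stay in the same compact subinterval of $J'$, and (14) follows from (4). ∎

A general theory of differentiability of shock positions is developed in [17]. The proof above needs only one point of differentiability.

**Proposition 2.** *Under Assumptions 1–3, the existence of a robust UIO implies (7) and (8).*

*Proof.* Take two admissible trajectories on $[0,T]$ with the same $u$. Initialize the estimator at the initial state of the first, and feed it the noise-free outputs of the first. By (6), it returns the state of the first trajectory. The same data are noisy outputs of the second trajectory, so

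$$|\chi(T)-\tilde\chi(T)|\le\kappa\Big(e^{-\alpha T}\mathsf e_0+\sup_{[0,T]}|C(\chi-\tilde\chi)|+\|x(\cdot,1)-\tilde x(\cdot,1)\|_{(0,T)}\Big),\tag{18}$$

where $\mathsf e_0$ is the distance between the initial states.

By Assumption 3, any smooth vector function on a compact interval equals $M\chi$ for some solution of the ODE. To see this, extend the function smoothly so that it vanishes in the remote past. Then apply a rational right inverse of $M(sI-A)^{-1}[B\ E]$ to obtain $(u,w)$.

*Necessity of (7).* Suppose $CEw_0=0$ with $w_0\ne0$. Take $T=1$ and a trajectory with constant inflows in the open intervals $J_i$. Obtain a second trajectory, with the same initial state, by adding $(\varepsilon/\delta)w_0$ to $w$ on $[1-\delta,1]$. It is admissible for small $\varepsilon$, uniformly in $\delta\in(0,1)$.

The left side of (18) is $\varepsilon|Ew_0|+O(\varepsilon\delta)$. By $CEw_0=0$ and (5), the right side is $O(\varepsilon\delta)$. Since $Ew_0\ne0$, this is a contradiction for small $\delta$.

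*Necessity of (8).* Suppose (8) fails at $\lambda=\sigma+j\omega$. By conjugation we may take $\omega\ge0$. There is $(v,w_0)\ne0$ with

$$(\lambda I-A)v=Ew_0,\qquad Cv=0,\qquad M_{\mathcal I(\lambda)}v=0 .$$

As $E$ is injective, $v\ne0$, and we may normalize so that $\operatorname{Re}v\ne0$. The function $\chi_h(t)=\operatorname{Re}(ve^{\lambda t})$ solves the ODE with $u=0$ and $w=\operatorname{Re}(w_0e^{\lambda t})$. Since $\sigma\ge0$, there are arbitrarily large $T$ with $|\chi_h(T)|\ge|\operatorname{Re}v|$. Fix such a $T$ and some $\delta>0$.

For $i\notin\mathcal I(\lambda)$, choose $a_i$ by Lemma 3 with $h=M_i\chi_h$ and a common small $\varepsilon$. For $i\in\mathcal I(\lambda)$ we have $M_i\chi_h=0$, and we take $a_i$ constant in $J_i$. Choose a solution $\chi$ with $M\chi=a$ on $[-\max_i\tau_i^+,T]$, and put $\tilde\chi=\chi+\varepsilon\chi_h$.

Let $x,\tilde x$ be generated by the inflows $M\chi,M\tilde\chi$, and restrict both trajectories to $[0,T]$. By (5), $\mathsf e_0\le c\varepsilon$ with $c$ independent of $T$ and $\delta$. Dividing (18) by $\varepsilon$ gives

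$$|\operatorname{Re}v|\le\kappa\,(c\,e^{-\alpha T}+n\delta).$$

This is false for large $T$ and small $\delta$. ∎

**Remark 1.** The noise terms in (6) are essential to this result. Suppose (7) holds and a channel has $\partial_x^2g>0$ throughout its operating region. Consider two trajectories with exactly the same $u,y_1,y_2$. Their inflows are continuous, so (G3) gives $a(s(t))=p(t)=\tilde a(s(t))$ for $t>\tau^+$. The map $s$ is injective, because $t=s(t)+\vartheta(a(s(t)))$. The difference $a-\tilde a$ is analytic by (10), and therefore vanishes. Thus exact data determine the inflow at every frequency. What fails at and above the cutoff is a noise gain that is uniform in the inputs.

## IV. Observer Design

### A. Design in the general case

Let (7) and (8) hold. If $\mathcal U=\{0\}$, then (9), (11) is already a robust UIO. Otherwise take $T,c_1$ from Proposition 1 and put $t_k=kT$. We run (9) on each interval $[t_{k-1},t_k)$ and reset $\psi$ at its end. The reset is a moving horizon correction, in the spirit of [18], and it only compares a fixed number of candidates.

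For $\xi\in\mathcal U$, define on $[t_{k-1},t_k)$ the trial inflow

$$a^\xi(t)=M\big(\hat\chi(t)+e^{F(t-t_{k-1})}\xi\big)$$

and the cost

$$V_k(\xi)=\sum_{i=1}^n\Big(\|\mathcal S_i(\Pi a^\xi)_i-y_{2,i}\|_{(t_{k-1}+\tau_i^+,\,t_k)}+\|(a^\xi-\Pi a^\xi)_i\|_{(t_{k-1},t_k)}\Big).$$

Put

$$c_2=(1+e^\ell)\sum_i\int_0^T|M_ie^{Ft}|\,dt,\qquad\mu=\frac{c_1}{2c_2^2\,|e^{FT}|}.$$

Fix a finite set $\mathcal G\subset\mathcal U$ such that every $\xi\in\mathcal U$ with $|\xi|\le1/c_1$ is within distance $\mu$ of $\mathcal G$. The reset is

$$\psi(t_k)=\psi(t_k-)+e^{FT}\xi_k,\qquad\xi_k\in\operatorname*{argmin}_{\xi\in V_k(0)\,\mathcal G}V_k(\xi),\tag{19}$$

with ties broken by a fixed ordering of $\mathcal G$.

**Proposition 3.** *Under Assumption 1, (7) and (8), the estimator (9), (11), (19) is a robust UIO.*

*Proof.* Let $\xi_k^*=\eta_{\mathcal U}(t_{k-1})$ and

$$\delta_k=|\eta_{\mathcal W}(t_{k-1})|+\sup_{[t_{k-1},t_k]}|\nu_1|+\|\nu_2\|_{(t_{k-1},t_k)}.$$

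By (10), the true inflow $a=M\chi$ satisfies

$$\big|a(t)-a^\xi(t)-Me^{F(t-t_{k-1})}(\xi_k^*-\xi)\big|\le c\delta_k\qquad\text{on }[t_{k-1},t_k).$$

We claim that

$$c_1|\xi-\xi_k^*|-c\delta_k\le V_k(\xi)\le c_2|\xi-\xi_k^*|+c\delta_k .\tag{20}$$

The lower bound is (13), applied to the inflows $a$ and $\Pi a^\xi$ and the vector $\xi_k^*-\xi$. For the upper bound, note that $a=\Pi a$. Hence both $|\Pi a^\xi-a|$ and $|a^\xi-\Pi a^\xi|$ are componentwise at most $|a^\xi-a|$, and (4) applies.

By (20) at $\xi=0$, the point $\xi_k^*$ is within $c\delta_k$ of the ball of radius $V_k(0)/c_1$ in $\mathcal U$. So some $\xi'\in V_k(0)\mathcal G$ satisfies

$$|\xi'-\xi_k^*|\le\mu V_k(0)+c\delta_k\le\mu c_2|\xi_k^*|+c\delta_k .$$

Since $V_k(\xi_k)\le V_k(\xi')$, another use of (20) gives

$$|\xi_k-\xi_k^*|\le\frac{\mu c_2^2}{c_1}|\xi_k^*|+c\delta_k .$$

By (10) and (19),

$$|\xi_{k+1}^*|\le|e^{FT}|\,|\xi_k^*-\xi_k|+c\delta_k\le\tfrac12|\xi_k^*|+c\delta_k .$$

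The resets do not affect $\eta_{\mathcal W}$, which solves a Hurwitz system driven by $\nu_1$. Hence $\delta_k$ is bounded by the right side of (6) at $t_k$, for suitable $\kappa,\alpha$. Decrease $\alpha$ so that $e^{-\alpha T}>1/2$ and iterate the last inequality. Using (10) between the resets, we obtain a bound of the form (6) on $|\eta(t)|$. By Section II-C, this proves the proposition. ∎

The constants $T$ and $c_1$ come from a compactness argument, and we do not give formulas for them.

### B. Design with a static gain

The observer of [1] has no resets and injects the outflow error through a constant gain. In our setting it consists of (11) and

$$\dot\psi=F\psi+RBu+Ky_1+L\big(y_2-\hat x(t,1)\big),\qquad\hat\chi=\psi+Hy_1,\qquad\psi(0)=R\hat\chi_0.\tag{21}$$

It is well posed by the method of steps, because all $\tau_i^-$ are positive. For one undetectable oscillator, this structure reaches the cutoff. The proof uses the monotonicity of the sampling times in Lemma 1, through the following inequality.

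**Lemma 4.** *Let $S$ be nondecreasing, with $|S(r)-r|\le\beta<\pi/2$. For every integer $m$,*

$$\int_{m\pi-\pi/2}^{m\pi+\pi/2}\sin r\,\sin S(r)\,dr\ \ge\ \Big(\frac\pi2-\beta\Big)\cos^2\beta .$$

*Proof.* Shifting $r$ and $S$ by $m\pi$ reduces the claim to $m=0$. Pairing $r$ with $-r$, the integral becomes

$$2\int_0^{\pi/2}\sin r\,\cos\frac{S(r)+S(-r)}2\,\sin\frac{S(r)-S(-r)}2\,dr .$$

The cosine is at least $\cos\beta$. The argument of the last sine lies in $[\max\{0,r-\beta\},\,r+\beta]\subset[0,\pi)$. That sine is therefore nonnegative, and it is at least $\sin(r-\beta)$ for $r\ge\beta$. Finally,

$$2\int_\beta^{\pi/2}\sin r\,\sin(r-\beta)\,dr=\Big(\frac\pi2-\beta\Big)\cos\beta.\qquad∎$$

**Theorem 2.** *Let Assumption 1 and (7) hold. Suppose that $\mathcal U$ is two-dimensional and that $F$ has on it the eigenvalues $\pm j\omega$, $\omega>0$, with $Fv=j\omega v$. Suppose that some channel $i$ satisfies*

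$$f_i=0,\qquad J_i=\mathbb R,\qquad M_iv\ne0,\qquad\omega\Delta_i<\pi .$$

*Normalize $M_iv=1$, put $\tau=(\tau_i^-+\tau_i^+)/2$, and let $\mathbf e_i$ be the $i$-th coordinate vector. Then (11), (21) with*

$$L=k\,\operatorname{Re}(e^{j\omega\tau}v)\,\mathbf e_i^\top$$

*is a robust UIO for every sufficiently small $k>0$.*

*Proof.* We work with channel $i$ and drop its index. The constants $c$ are independent of $k\in(0,1]$. The injection does not affect $\eta_{\mathcal W}$. Write $\eta_{\mathcal U}=\operatorname{Re}(\zeta(t)e^{j\omega t}v)$, let $a,\hat a$ be the true and estimated inflows, and put $d=x(\cdot,1)-\hat x(\cdot,1)$. Then

$$
\begin{aligned}
\dot\zeta&=-k\,e^{-j\omega(t-\tau)}d+O(|\nu_1|+|\nu_2|),\\
a-\hat a&=\operatorname{Re}(\zeta e^{j\omega t})+O(|\eta_{\mathcal W}|+|\nu_1|).
\end{aligned}\tag{22}
$$

Let $T\ge2\tau^+$, $t_m=mT$, and $\zeta_m=\zeta(t_m)=|\zeta_m|e^{j\varphi}$, where $m\ge1$.

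*Step 1: frozen amplitude.* Define

$$d^0=\mathcal Sa-\mathcal S\big(a-\operatorname{Re}(\zeta_me^{j\omega\cdot})\big),\qquad Z_m=\int_{t_m}^{t_{m+1}}e^{-j\omega(t-\tau)}d^0\,dt .$$

Set both inflows equal to zero outside $[t_m-\tau^+,t_{m+1}]$ and apply Lemma 1 with $\rho=1$. On $[t_m,t_{m+1}]$, a primitive of $d^0$ is

$$\frac{|\zeta_m|}{\omega}\int_0^1\sin\big(\omega s_\theta(t)+\varphi\big)\,d\theta .$$

Put $r=\omega(t-\tau)+\varphi$ and $S_\theta(r)=\omega s_\theta(t)+\varphi$. Each $S_\theta$ satisfies the hypotheses of Lemma 4 with $\beta=\omega\Delta/2$. Integrating by parts,

$$
\begin{aligned}
\operatorname{Re}(\overline{\zeta_m}Z_m)&=|\zeta_m|\int_{t_m}^{t_{m+1}}\cos r\;d^0\,dt\\
&\ge\frac{|\zeta_m|^2}{\omega}\Big(\int_0^1\!\!\int\sin r\,\sin S_\theta(r)\,dr\,d\theta-2\Big)\\
&\ge\frac{|\zeta_m|^2}{\omega}\Big[\Big(\frac{\omega T}{\pi}-2\Big)\Big(\frac\pi2-\beta\Big)\cos^2\beta-2\pi-2\Big].
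\end{aligned}
$$

In the last step, the range of $r$ contains at least $\omega T/\pi-2$ of the intervals in Lemma 4, and the remainder has length at most $2\pi$.

Fix $T$ so large that $\operatorname{Re}(\overline{\zeta_m}Z_m)\ge|\zeta_m|^2$. By (4), $|Z_m|\le c|\zeta_m|$. Hence, for small $k$,

$$|\zeta_m-kZ_m|\le(1-k/2)\,|\zeta_m| .\tag{23}$$

*Step 2: varying amplitude.* Let $Y_m=\sup_{[t_m,t_{m+1}]}|\zeta|$ and

$$\delta_m=\sup_{[t_{m-1},t_{m+1}]}\big(|\eta_{\mathcal W}|+|\nu_1|\big)+\|\nu_2\|_{(t_{m-1},t_{m+1})}.$$

By (4) and (22), the variation of $\zeta$ on $[t_m-\tau^+,t_{m+1}]$ is at most $ck(Y_{m-1}+Y_m)+c\delta_m$. By (4) again, a bound of the same form holds for $\|d-d^0\|_{(t_m,t_{m+1})}$. Together with (23), this gives for small $k$

$$
\begin{aligned}
Y_m&\le2|\zeta_m|+\tfrac14Y_{m-1}+c\delta_m,\\
|\zeta_{m+1}|&\le(1-k/2)|\zeta_m|+ck^2\big(|\zeta_m|+Y_{m-1}\big)+c\delta_m .
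\end{aligned}
$$

Thus $U_m=|\zeta_m|+\frac k{16}Y_{m-1}$ satisfies

$$U_{m+1}\le(1-k/4)\,U_m+c\delta_m$$

once $k$ is small enough. On $[0,T]$, (5), (22) and Grönwall's inequality give

$$U_1\le c\Big(\mathsf e_0+\sup_{[0,T]}|\nu_1|+\|\nu_2\|_{(0,T)}\Big).$$

For fixed $k$, iteration yields a bound of the form (6) on $|\zeta|$, hence on $|\eta|$. ∎

**Remark 2.** The condition $J_i=\mathbb R$ is not restrictive when $f_i=0$. Replace $\partial_xg_i(z,x)$ by $\partial_xg_i(z,\operatorname{sat}x)$, where $\operatorname{sat}$ is smooth, is the identity on $\overline J_i$, and takes values in a small neighborhood of $\overline J_i$. Admissible trajectories are unchanged, and $\Delta_i$ increases by an arbitrarily small amount. Consequently, for one undetectable oscillator and no source terms, under Assumptions 1–3, a static-gain robust UIO exists whenever any robust UIO exists.

## V. Examples

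**Example 1.** Consider a road of length 1 km with the Greenshields law, free speed 100 km/h and capacity $q_{\max}$. In free flow, the characteristic speed at flow rate $x$ is $100\sqrt{1-x/q_{\max}}$ km/h. On $J=(0,\,0.96\,q_{\max})$ the density is a strictly convex function of $x$, and

$$\tau^-=36\text{ s},\qquad\tau^+=180\text{ s},\qquad\Delta=144\text{ s}.$$

Let the inflow be the sum of a metered flow with unknown rate of change and an unmetered sinusoidal fluctuation:

$$A=\begin{bmatrix}0&\omega&0\\-\omega&0&0\\0&0&0\end{bmatrix},\quad E=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad B=0,\quad C=\begin{bmatrix}0&0&1\end{bmatrix},\quad M=\begin{bmatrix}1&0&1\end{bmatrix}.$$

Assumptions 1–3 and (7) hold, and the invariant zeros of $(A,E,C)$ are $\pm j\omega$. By Theorem 1, a robust UIO exists if and only if the period $2\pi/\omega$ exceeds 288 s. In that case Theorem 2 and Remark 2 provide one with a static gain. For a period of 90 s none exists, although the linearization at any steady state admits one.

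**Example 2.** The mechanism of Lemma 3 can be seen in closed form. Let $f=0$, $g(x)=2x+x^2/2$ and $J=(-1,1)$, so that $\Delta=2$. For $0<P<2$, take

$$a(t)=p\,\operatorname{sign}\sin(2\pi t/P)+\varepsilon\cos(\pi t/P),\qquad P/2+|\varepsilon|\le p<1-|\varepsilon| .$$

Write $\langle s\rangle$ for the distance from $s$ to $P\mathbb Z$. The primitive $N(s)=\int_0^sa$ vanishes on $P\mathbb Z$ and satisfies $N(s)\ge\frac P2\langle s\rangle$. For all $r,s$,

$$\tfrac12(r-s)^2+\tfrac P2\langle s\rangle\ \ge\ \tfrac12\big(\langle r\rangle-\langle s\rangle\big)^2+\langle r\rangle\langle s\rangle\ \ge\ \tfrac12\langle r\rangle^2 .$$

By the Hopf–Lax formula, a primitive of the outflow is

$$\min_s\Big\{N(s)+\tfrac12(t-2-s)^2\Big\}=\tfrac12\langle t-2\rangle^2 .$$

The outflow is thus a sawtooth that does not depend on $\varepsilon$. The square wave erases a small sinusoid of any prescribed frequency $\pi/P>\pi/\Delta$.

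## VI. Conclusion

For a linear ODE feeding uncoupled scalar balance laws, an outflow acts as an ordinary sensor for modes with frequency below $\pi/\Delta$, whatever shocks the inputs create. Under Assumptions 2 and 3, the inputs can hide any other mode from that outflow, up to an arbitrarily small relative error. In that case the matching condition and the modified Hautus test decide exactly whether a robust UIO exists.

The exact cutoff for fluxes outside Assumption 2, and the exact condition without right invertibility, are not determined here. Channels coupled inside the domain and characteristic speeds of changing sign also remain open.

## Appendix: Auxiliary Results

### A. Proof of Lemma 1

We use duality with an adjoint equation, a method that goes back to Oleinik [19]. The time variable of the PDE is denoted by $r$.

*Viscous approximation.* Mollify the inflows at scale $\varepsilon$, and let $x^\varepsilon,\tilde x^\varepsilon$ be the corresponding solutions of

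$$\partial_zx+\partial_rg(z,x)+f(z,x)=\varepsilon\,\partial_r^2x\qquad\text{on }\mathbb R\times[0,1].$$

For fixed $\varepsilon$ they are smooth with bounded derivatives. They stay in the operating region, by comparison with steady states. As $\varepsilon\to0$, their values at $z=1$ converge in $L^1_{\rm loc}$ to $\mathcal Sa$ and $\mathcal S\tilde a$ [14].

The difference $d=x^\varepsilon-\tilde x^\varepsilon$ solves

$$\partial_zd+\partial_r(\gamma d)+bd=\varepsilon\,\partial_r^2d,$$

where the smooth coefficients satisfy $\underline\gamma(z)\le\gamma(r,z)\le\overline\gamma(z)$ and $|b|\le\ell$. The adjoint equation, solved backward from $z=1$, is

$$\mathcal Lq:=\partial_zq+\gamma\,\partial_rq-bq+\varepsilon\,\partial_r^2q=0 .$$

Fix a smooth nonincreasing $\Theta$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Let $\rho^\varepsilon$ and $q_t$ be the bounded adjoint solutions with terminal values $1$ and $\Theta((r-t)/\varepsilon)$. The maximum principle gives

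$$e^{-\ell}\le\rho^\varepsilon\le e^\ell,\qquad0\le q_t\le q_{t'}\le\rho^\varepsilon\quad(t\le t').$$

If $f=0$, then $b=0$ and $\rho^\varepsilon=1$.

*Monotonicity.* The ratio $m_t^\varepsilon=q_t/\rho^\varepsilon$ solves

$$\partial_zm+\Big(\gamma+2\varepsilon\frac{\partial_r\rho^\varepsilon}{\rho^\varepsilon}\Big)\partial_rm+\varepsilon\,\partial_r^2m=0 .$$

There is no zero-order term. Hence $\partial_rm_t^\varepsilon$ solves a homogeneous linear parabolic equation with bounded coefficients. Its terminal value is nonpositive, so $m_t^\varepsilon$ is nonincreasing in $r$.

*Localization.* Define

$$
\begin{aligned}
B_-&=\exp\Big((\ell+1)(1-z)-\varepsilon^{-1/2}\Big(r-t+\int_z^1\underline\gamma\Big)\Big),\\
B_+&=\exp\Big((\ell+1)(1-z)+\varepsilon^{-1/2}\Big(r-t+\varepsilon+\int_z^1\overline\gamma\Big)\Big).
\end{aligned}
$$

Direct computation gives

$$\mathcal LB_-=-\big(\ell+b+\varepsilon^{-1/2}(\gamma-\underline\gamma)\big)B_-\le0,\qquad\mathcal LB_+=-\big(\ell+b+\varepsilon^{-1/2}(\overline\gamma-\gamma)\big)B_+\le0 .$$

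Comparing terminal values, we obtain

$$0\le q_t\le B_-,\qquad0\le\rho^\varepsilon-q_t\le B_+ .\tag{24}$$

In particular, $m_t^\varepsilon(r,0)\to0$ for $r>t-\tau^-$, and $m_t^\varepsilon(r,0)\to1$ for $r<t-\tau^+$.

*Passage to the limit.* Choose a sequence $\varepsilon\to0$ along which $\rho^\varepsilon(\cdot,0)$ converges weakly-$*$ to some $\rho$. By Helly's theorem and a diagonal argument, we may also assume that $m_t^\varepsilon(\cdot,0)$ converges pointwise to some $m_t$ for every rational $t$.

Fix a rational $t$, and take $t_0<t$ to the left of the support of $a-\tilde a$. By (24), $q_t-q_{t_0}$ decays exponentially as $r\to\pm\infty$. Integration by parts therefore gives

$$\int_{\mathbb R}(q_t-q_{t_0})\,d\,\Big|_{z=1}dr=\int_{\mathbb R}(q_t-q_{t_0})\,d\,\Big|_{z=0}dr .$$

The left side tends to $\int_{t_0}^t(\mathcal Sa-\mathcal S\tilde a)$, and by (4) the two outflows agree before $t_0$. On the right side, the term with $q_{t_0}$ tends to zero by (24). In the remaining term, $m_t^\varepsilon d$ converges strongly in $L^1$, while $\rho^\varepsilon$ converges weakly-$*$. Hence

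$$\int_{-\infty}^t(\mathcal Sa-\mathcal S\tilde a)\,dr=\int_{\mathbb R}m_t\,\rho\,(a-\tilde a)\,dr .\tag{25}$$

For irrational $t$, put $m_t=\inf\{m_{t'}:t'>t,\ t'\in\mathbb Q\}$. Then (25) holds for all $t$ by dominated convergence.

Each $m_t$ is nonincreasing in $r$, equals $1$ for $r<t-\tau^+$, and equals $0$ for $r>t-\tau^-$. The family is nondecreasing in $t$. Thus

$$s_\theta(t)=\sup\{r:m_t(r)>\theta\}$$

has the stated location and monotonicity. Finally, $m_t(r)=\int_0^1\mathbf 1_{r<s_\theta(t)}\,d\theta$ for almost every $r$, and Fubini's theorem turns (25) into (12). ∎

### B. Proof of Lemma 2

Suppose $h\not\equiv0$. As $h$ is entire, $r_m\to\infty$. Carleman's formula [20] states that, as $\varrho\to\infty$, the zeros $re^{j\theta}$ of $h$ with $1<r<\varrho$ and $|\theta|<\pi/2$ satisfy

$$
\begin{aligned}
\sum\Big(\frac1r-\frac r{\varrho^2}\Big)\cos\theta={}&\frac1{\pi\varrho}\int_{-\pi/2}^{\pi/2}\log|h(\varrho e^{j\theta})|\cos\theta\,d\theta\\
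&+\frac1{2\pi}\int_1^\varrho\Big(\frac1{y^2}-\frac1{\varrho^2}\Big)\log|h(jy)h(-jy)|\,dy+O(1).
\end{aligned}
$$

The first term on the right is bounded above, since $h$ has exponential type. In the second,

$$\log|h(jy)h(-jy)|\le2\Omega y+O(\log(2+y)).$$

The right side is therefore at most $(\Omega/\pi)\log\varrho+O(1)$.

All terms on the left are nonnegative, and $1/r-r/\varrho^2$ decreases with $r$. Since $r_m\le(m+1)\Delta'$, the left side is at least $(1/\Delta')\log\varrho-O(1)$. Hence $\Delta'\Omega\ge\pi$, a contradiction. ∎
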